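# State-Augmented Linear Games with Convex Targets Can Require Exponential Lifted Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpless, Chow and Herbert certify nonlinear reachability by lifting the state, fitting a linear model, and giving the model error to an adversary. With a convex lifted target, the resulting game can be evaluated by the Hopf formula without a grid. We show that this method can require exponentially many lifted coordinates. For every $2^m\times2^m$ sign matrix of sign rank $r$, we construct a Lipschitz *Reach* game with $n_x=3m+3$ states and horizon $O(m)$. The least lifted dimension that certifies its origin lies between $r$ and $r+8m+6$. The lower bound holds for every $C^1$ lift, linear model, error norm and convex lifted target. The upper bound uses a tailored norm; with the maximum norm, $2^m+7m+5$ coordinates suffice. Hence an explicit family requires $2^{(n_x-3)/6}$ coordinates, and for most matrices the optimum is $\Theta(2^{n_x/3})$. A similar lower bound holds when the Hopf formula is used to certify a set of states in an *Avoid* game.

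## I. Preamble

Hamilton-Jacobi reachability (HJR) finds the states from which a controller can reach or avoid a target despite a bounded disturbance. Grid-based solvers cost exponentially much in the state dimension. For linear dynamics and a convex target, the generalized Hopf formula replaces the grid by one finite-dimensional optimization per state [3], [4].

Sharpless, Chow and Herbert carried this approach to nonlinear systems by treating the linearization error as an antagonistic player, first in the original space [2] and then in a state-augmented (SA) space [1]. They expect the resulting envelope to tighten as the lift grows. Its benefit in high dimension therefore depends on a question that [1] leaves open: when some lift certifies a state, how large must that lift be?

Earlier work addresses neighboring questions. Lifted linear models with bounded error are used for backward reachability in [5] and compared through a simulation preorder in [6]. Exact lifted linear representations of controlled systems are characterized in [7], [8], and [8] also analyzes the bias of inexact ones. A Koopman-Hopf approximation that converges if its residuals vanish is given in [9]. These results do not bound the size of a certificate, because a model with large residuals can still certify a state. The models constructed below make no attempt to have small residuals. We know of no earlier superpolynomial lower bound on the lifted dimension for the method of [1].

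In this paper, we determine that dimension for a family of games, up to an additive term linear in the state dimension (Theorem 2). It is the *sign rank* of a matrix built into the dynamics. Sign rank was used by Ben-David, Eiron and Simon [13] to limit feature embeddings in learning, and bounding the size of a lift by a matrix rank goes back to Yannakakis [14]. Our exponential estimates use the known sign-rank bounds of [10], [11]. The proofs are in Sec. IV, and Sec. V treats particular matrices.

The contributions are:

1. a sign-rank lower bound for SA *Reach* games with convex lifted targets, valid for both the game value and the Hopf value, even when the model is designed for a single state;
2. a construction that meets this bound up to $O(n_x)$ coordinates with a tailored norm, and up to a constant factor for most matrices with the maximum norm; and
3. corresponding bounds for the Hopf value of *Avoid* games, including intersections of several envelopes.

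## II. Preliminaries

Consider a system $\dot x=f(x,u,d)$ on $\mathbb R^{n_x}$ that is Lipschitz in $x$ and affine in $(u,d)$. The inputs are measurable signals on $[0,T]$ with values in compact convex sets $\mathcal U$ and $\mathcal D$. Distances between states are measured in $\|\cdot\|_\infty$, and $\mathbf 1$ is the all-ones vector.

### A. Hamilton-Jacobi Reachability Problem

Let $\mathcal T$ be a compact convex target. The control seeks $x(T)\in\mathcal T$ in the *Reach* game and $x(T)\notin\mathcal T$ in the *Avoid* game. Its opponent uses non-anticipative strategies: the response on $[0,t]$ depends only on the control on $[0,t]$. The backward feasible tube $\bar{\mathcal S}$ is the set of states that some inputs steer into $\mathcal T$ in time at most $T$.

### B. State-Augmented Linear Games

Following [1], an *SA model of dimension $N$* consists of:

- a $C^1$ lift $\Psi:\mathbb R^{n_x}\to\mathbb R^N$ whose first $n_x$ coordinates are $x$;
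- a linear model $\kappa(g,u,d)=Kg+L_1u+L_2d$;
- a norm on $\mathbb R^N$; and
- a compact convex lifted target $\mathcal T_{\mathcal G}$, satisfying $\Psi^{-1}(\mathcal T_{\mathcal G})\subseteq\mathcal T$ for *Reach* and $\Psi(\mathcal T)\subseteq\mathcal T_{\mathcal G}$ for *Avoid*.

Its residual and maximum error are
$$e(x,u,d)=\nabla\Psi(x)f(x,u,d)-\kappa(\Psi(x),u,d),\qquad \delta^*=\sup_{\bar{\mathcal S}\times\mathcal U\times\mathcal D}\|e\|.$$
The linear game with antagonistic error is
$$\dot g=\kappa(g,u,d)+\varepsilon,\qquad \|\varepsilon\|\le\delta^*,\qquad g(0)=\Psi(x). \tag{1}$$

Let $J_{\mathcal G}$ be a finite convex function with $\{J_{\mathcal G}\le0\}=\mathcal T_{\mathcal G}$. The *Reach* value $V_{\mathcal G}$ is the supremum of $\inf_{u(\cdot)}J_{\mathcal G}(g(T))$ over non-anticipative strategies for $(d,\varepsilon)$. This is the viscosity solution in [1, Thm. 2]. The model *certifies* $x$ if $V_{\mathcal G}(\Psi(x))\le0$.

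The *Hopf values* of the *Reach* and *Avoid* games are
$$\hat V=\sup_{d(\cdot),\varepsilon(\cdot)}\ \min_{u(\cdot)}J_{\mathcal G}(g(T)),\qquad \hat V^-=\sup_{u(\cdot)}\ \min_{d(\cdot),\varepsilon(\cdot)}J_{\mathcal G}(g(T)).$$
Each minimum is over a compact convex set of endpoints. Writing $J_{\mathcal G}=J_{\mathcal G}^{**}$ and applying the minimax theorem turns these expressions into the generalized Hopf formulas. Signals are constant strategies, so $\hat V\le V_{\mathcal G}$. We do not assume equality.

**Remark 1.** The *Reach* guarantee of [1] can fail if true trajectories leave $\bar{\mathcal S}$. Take $\dot x=u$, $\mathcal U=\{1\}$, $\mathcal T=[0,1]$ and $T=1$. Let $\Psi(x)=(x,\max\{0,x-1\}^2)$, $\kappa=(u,0)$ and $\mathcal T_{\mathcal G}=[0,3]\times[-1,0]$. Then $\delta^*=0$ and $x=1/2$ is certified, although its trajectory ends at $3/2$. In the *Reach* game below, every trajectory from the initial state stays in $\bar{\mathcal S}$, so this issue does not arise.

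### C. Sign Rank

The sign rank of a matrix $A$ with entries $\pm1$ is the least rank of a real matrix $M$ with $A_{ky}M_{ky}>0$ for all $k,y$.

**Theorem 1** (Forster [10]; Alon, Frankl and Rödl [11], see also [12]). *An $n\times n$ sign matrix $A$ has sign rank at least $n/\|A\|_2$, where $\|A\|_2$ is the spectral norm. Moreover, for an absolute constant $c_0>0$, the fraction of $n\times n$ sign matrices with sign rank at least $c_0n$ tends to one as $n\to\infty$.*

## III. Results

Fix $m\ge1$ and a sign matrix $A$ with rows and columns indexed by $\{0,1\}^m$. In the game, the disturbance poses a question and the control answers it. The disturbance may then replace the answer by a solution and erase the question.

A *question* is a vector $c=(y,\sigma)\in\{0,1\}^m\times\{0,1\}$. Row $k$ has the codeword $v_k=(k,\mathbf 1-k)\in\{0,1\}^{2m}$. We say that $k$ *solves* $(y,0)$ if $A_{ky}=1$, and that $k$ solves $(y,1)$ if $k=y$. The *wrong answers* $q\in\mathbb R^{2m}$ are
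$$W_{(y,0)}=\bigcup_{j:\,A_{jy}=-1}\{q:\|q-v_j\|_\infty\le\tfrac12\},\qquad W_{(y,1)}=\{q:\|q-v_y\|_\infty\ge\tfrac12\}.$$
Put $a(y,\sigma)=\sigma\,(y,\mathbf 1-y)$. Directly from the definitions,
$$\operatorname{dist}(a(c),W_c)\ge\tfrac12,\qquad \operatorname{dist}(v_k,W_c)\ge\tfrac12\ \text{ if $k$ solves $c$.} \tag{2}$$
With $c$ ranging over questions, define
$$\Gamma_1=\{(c,q):q\in W_c\},\qquad \Gamma_2=\{(c,v_k):k\text{ solves }c\},\qquad D_i=\min\{1,\,4\operatorname{dist}(\cdot,\Gamma_i)\}.$$

Let $H=100m$ and $T=H+11$. Divide $[0,T]$ into consecutive intervals $I_1,\dots,I_6$, where $I_2$ has length $H+1$ and the others have length $2$. Fix a smooth $\rho:\mathbb R\to[0,1]$ with $\rho=0$ on $(-\infty,\frac14]$ and $\rho(t)+\rho(1-t)=1$. The gates $\gamma_i(\tau)=\rho(\operatorname{dist}(\tau,\mathbb R\setminus I_i))$ are smooth. They satisfy $\int\gamma_2=H$ and $\int\gamma_i=1$ for $i\ne2$.

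The state is $x=(\tau,c,q,w)\in\mathbb R\times\mathbb R^{m+1}\times\mathbb R^{2m}\times\mathbb R$, so $n_x=3m+3$. The dynamics are
$$\begin{aligned}
\dot\tau&=1, & \dot c&=(\gamma_1+\gamma_6)\,d_c,\\
\dot q&=H^{-1}\gamma_2\,u+\gamma_4\,d_q,\qquad & \dot w&=\gamma_3D_1(c,q)+\gamma_5D_2(c,q)+d_w.
\end{aligned}\tag{3}$$
The inputs are $u\in\mathcal U=[0,1]^{2m}$, $d_c\in[-1,1]^{m+1}$, $d_q\in[-2,2]^{2m}$ and $d_w\in[0,1]$. This vector field satisfies $\|f\|_\infty\le2$, and its Lipschitz constant is bounded independently of $m$ and $A$. For $\theta\in(0,1)$, the target is the box
$$\mathcal T=\{x:\ w\ge\theta,\ \|x\|_\infty\le3T\}.$$

**Theorem 2.** *Let $A$ have sign rank $r$, and let $0<\theta<1$. In the Reach game (3), the following hold.*

1. *From the origin, the control can guarantee $w(T)\ge1$ and $x(T)\in\mathcal T$.*
2. *Every SA model with $\hat V(\Psi(0))\le0$ has $N\ge r$. In particular, this holds for every SA model that certifies the origin.*
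3. *The origin is certified by an SA model with $N=r+8m+6$ and a polyhedral norm. It is also certified by one with $N=2^m+7m+5$ and the maximum norm.*

Part 2 concerns a single state, so taking unions of envelopes does not help. It also holds for every $\theta>0$. Below dimension $r$, no positive threshold can be certified, while at dimension $r+8m+6$ any threshold below one can.

For the lower bound, convexity separates a lifted losing state from $\mathcal T_{\mathcal G}$ by a hyperplane. Linearity carries this hyperplane backward in time, where it must sort the questions according to a row of $A$. For the upper bound, we build one barrier function per row, all in a space of dimension $r+m+1$. We then give the model a drift that offsets the largest increase the error can cause in these functions.

Reversing time gives the *Avoid* counterpart. Put $z_k=(T,0,v_k,0)$.

**Theorem 3.** *Consider the Avoid game for $\dot x=-f(x,u,d)$ on $[0,T]$, with target $\{\|x\|_\infty\le R\}$ and $0<R\le\frac18$.*

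1. *The constant control $v_k$ wins from $z_k$.*
2. *Suppose that, for each $k$, at least one of a finite list of SA models has $\hat V^-(\Psi(z_k))>0$. Then the dimensions of the models sum to at least $r-1$.*
3. *If $R$ is small enough, depending on $A$, a single SA model has $\hat V^-(\Psi(z_k))>0$ for all $k$. It can be taken with either dimension and corresponding norm in Theorem 2(3).*

The lower bound in Theorem 3 concerns the Hopf value only. We claim no such bound for the feedback value of the *Avoid* game.

## IV. Proof of Theorems 2 and 3

The first lemma holds for any system and yields both lower bounds.

**Lemma 1** (Separation of Lifted Trajectories). *Consider an SA model. For Reach, assume $\hat V(\Psi(x_0))\le0$ and $z\notin\mathcal T$. For Avoid, assume $\hat V^-(\Psi(x_0))>0$ and $z\in\mathcal T$. For each $s\in[0,T]$, there are a control signal $\bar u$ and a vector $\lambda\in\mathbb R^N$ such that*
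$$\lambda\cdot\Psi(\xi(s))<\lambda\cdot\Psi(\xi'(s))$$
*for all trajectories $\xi:[0,s]\to\bar{\mathcal S}$ and $\xi':[s,T]\to\bar{\mathcal S}$ under $\bar u$, with any disturbances, that satisfy $\xi(0)=x_0$ and $\xi'(T)=z$.*

*Proof.* We first find $p$ and $\bar u$ such that the solution of (1) from $\Psi(x_0)$ satisfies
$$p\cdot g(T;\bar u,d,\varepsilon)<p\cdot\Psi(z)\quad\text{for all }d(\cdot),\varepsilon(\cdot). \tag{4}$$

For *Reach*, $\Psi(z)\notin\mathcal T_{\mathcal G}$, so some $p$ has $p\cdot g<p\cdot\Psi(z)$ on $\mathcal T_{\mathcal G}$. Let $\bar u$ minimize $p\cdot\int_0^Te^{K(T-t)}L_1u(t)\,dt$. For each $(d,\varepsilon)$, some control brings $g(T)$ into $\mathcal T_{\mathcal G}$. Replacing that control by $\bar u$ cannot increase $p\cdot g(T)$, which gives (4).

For *Avoid*, some $\bar u$ has a compact convex set of endpoints disjoint from $\mathcal T_{\mathcal G}$. Separating this set from $\Psi(z)\in\mathcal T_{\mathcal G}$ gives (4).

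Now feed (1) the disturbance and residual of $\xi$ on $[0,s]$, followed by those of $\xi'$ on $[s,T]$. This error signal is admissible because both trajectories lie in $\bar{\mathcal S}$. On $[0,s]$ we have $g=\Psi(\xi)$. On $[s,T]$, the difference $g-\Psi(\xi')$ solves the homogeneous equation with matrix $K$. Hence
$$g(T)-\Psi(z)=e^{K(T-s)}\big[\Psi(\xi(s))-\Psi(\xi'(s))\big].$$
By (4), $\lambda=e^{K^\top(T-s)}p$ has the required property. ∎

The remaining lemmas construct the certificate for (3). Choose $M_{ky}=\alpha_k\cdot\alpha'_y$, with $\alpha_k,\alpha'_y\in\mathbb R^r$, such that $A_{ky}M_{ky}\ge m$. Apply $\rho$ to vectors coordinatewise, and set
$$\beta=4\big(m+\max|M_{ky}|\big),\qquad b_k=v_k-\beta(\mathbf 1-v_k),\qquad \mu(x)=\gamma_2(\tau)\,a(\rho(c))\in\mathcal U.$$
Note that $b_k$ is affine in $k$, and that
$$b_k\cdot u\le b_k\cdot v_k=m\quad\text{for all }u\in\mathcal U. \tag{5}$$

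We begin with functions that behave well on trajectories of low score.

**Lemma 2** (Low-Rank Potentials). *There is a smooth, compactly supported $F:\mathbb R^{n_x}\to\mathbb R^{1+m+r}$ such that the functions $F_k=(1,k,\alpha_k)\cdot F$ satisfy $F_k(0)=0$ and $F_k(z_k)=\max_jF_j(z_k)$. Along every trajectory from the origin with $w(T)<1$, we have $\max_kF_k(x(T))=\frac14$ and, almost everywhere,*
$$\frac{d}{dt}F_k\le H^{-1}b_k\cdot(\mu-u)+\frac{1-\gamma_2}{100}. \tag{6}$$

*Proof.* Let $G_i(\tau)=\int_{-\infty}^\tau\gamma_i\big/\int\gamma_i$, and define
$$P_k=b_k\cdot\big(G_2\,a(\rho(c))-q\big),\qquad Q_k(q)=\tfrac14-(\beta+2)\big(m-v_k\cdot\rho(q)\big).$$
On questions, put $S_k(y,0)=M_{ky}$ and $S_k(y,1)=Q_k(v_y)$. For general $c$, let $S_k(c)$ be the multilinear interpolant of these values, evaluated at $\rho(c)$. Set
$$F_k=(1-G_3)P_k+(G_3-G_5)S_k+G_5Q_k,$$
multiplied by a common smooth cutoff that equals one on $\{\|x\|_\infty\le3T\}$. The cutoff does not affect trajectories from the origin. Every term is linear in $(1,k,\alpha_k)$, which defines $F$. Clearly $F_k(0)=0$. Since $m-v_j\cdot v_k$ is the Hamming distance between $j$ and $k$, the value $F_j(z_k)=Q_j(v_k)$ is largest at $j=k$.

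Take a trajectory from the origin with $w(T)<1$. Its register $c$ is constant on $I_2\cup\dots\cup I_5$. The answer register has a constant value $q\in\mathcal U$ on $I_3$ and a constant value $q'$ on $I_5\cup I_6$. Since $D_1(c,q)+D_2(c,q')\le w(T)<1$:

- $\hat c=\rho(c)$ is a question;
- $q$ is within $\frac14$ of $W_{\hat c}$; and
- $\rho(q')=v_l$ for some $l$ that solves $\hat c$.

In particular, $\max_kF_k(x(T))=\max_kQ_k(q')=\frac14$. We claim that, with $P_k$ evaluated on $I_3$,
$$P_k\ge S_k(c)\ge Q_k(q')\quad\text{for all }k. \tag{7}$$

*Case $\hat c=(y,0)$.* Here $S_k=M_{ky}$ and $P_k=-b_k\cdot q\ge-m$. This gives $P_k\ge S_k$ when $A_{ky}=-1$.

Suppose instead that $A_{ky}=1$. Some $j$ with $A_{jy}=-1$ has $\|q-v_j\|_\infty\le\frac34$. Since $j\ne k$, there is a coordinate where $v_j$ is one and $v_k$ is zero, and $q$ is at least $\frac14$ there. Thus $P_k\ge\beta/4-m\ge S_k$.

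For the second inequality, $Q_l=\frac14\le M_{ly}$, and $Q_k\le-\beta\le M_{ky}$ for $k\ne l$.

*Case $\hat c=(y,1)$.* Here $l=y$, so $S_k=Q_k$. For $k=y$,
$$P_y=b_y\cdot(v_y-q)\ge\|v_y-q\|_\infty\ge\tfrac14=S_y.$$
If $k$ has Hamming distance $h\ge1$ from $y$, then $b_k\cdot v_y=m-(\beta+1)h$. By (5),
$$P_k\ge-(\beta+1)h\ge\tfrac14-(\beta+2)h=S_k.$$
This proves (7).

Along the trajectory, $F_k$ is constant on $I_1$, $I_4$ and $I_6$. Its derivative is $\gamma_3(S_k-P_k)\le0$ on $I_3$ and $\gamma_5(Q_k-S_k)\le0$ on $I_5$. On $I_2$ it equals $H^{-1}b_k\cdot(\mu-\gamma_2u)$, an expression that vanishes outside $I_2$. Therefore, throughout $[0,T]$,
$$\frac{d}{dt}F_k\le H^{-1}b_k\cdot(\mu-u)+H^{-1}(1-\gamma_2)\,b_k\cdot u.$$
Now (5) and $H=100m$ give (6). ∎

The residual must also be controlled at all other states of the tube. One correction, shared by every row, achieves this without increasing the rank. Smoothing a value function to obtain such an inequality is standard in the duality theory of optimal control; see [15]. Let $\Omega=\{x:\tau\ge-4T\}$.

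**Lemma 3** (A Common Correction). *There are $\zeta>0$ and a smooth $\chi:\mathbb R^{n_x}\to\mathbb R$, with bounded gradient on $\Omega$, such that the functions $\phi_k=F_k+\chi$ satisfy:*

- *(a) $\phi_k(0)<0<\phi_k(z_k)$;*
- *(b) $\max_k\phi_k(x)>0$ whenever $x\notin\mathcal T$ and $|\tau-T|\le\zeta$;*
- *(c) $\nabla\phi_k\cdot f\le H^{-1}b_k\cdot(\mu-u)$ on $\Omega\times\mathcal U\times\mathcal D$.*

*Proof.* For a constant $B>0$, define
$$\ell(x,u,d)=\max_k\big[\nabla F_k\cdot f-H^{-1}b_k\cdot(\mu-u)\big],\qquad \omega(x)=-\max_kF_k(x)-B\operatorname{dist}(x,\mathcal T^c).$$
Both functions are bounded and Lipschitz in $x$, uniformly in the inputs. For $\tau\le T$, let
$$\chi_0(x)=\sup_{u(\cdot),d(\cdot)}\Big[\int_\tau^T\ell(\xi,u,d)\,dt+\omega(\xi(T))\Big],\qquad \xi(\tau)=x.$$
For $\tau\ge T$, let $\chi_0=\omega-B'(\tau-T)$, where $B'=2\operatorname{Lip}(\omega)+\sup|\ell|$.

By Gronwall's inequality, $\chi_0$ is Lipschitz on each half-space $\{\tau\ge\tau_0\}$. At almost every $x$,
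$$\nabla\chi_0\cdot f+\ell\le0\quad\text{for all }(u,d). \tag{8}$$
For $\tau<T$, this follows by holding $(u,d)$ constant for a short time in the dynamic programming inequality. For $\tau>T$, it follows from the choice of $B'$.

Consider the payoff in $\chi_0(0)$. If $w(T)<1$, Lemma 2 and $\int_0^T(1-\gamma_2)=11$ bound it by $0.11-0.25=-0.14$. Otherwise, $\operatorname{dist}(\xi(T),\mathcal T^c)\ge1-\theta$, and the same bound holds once $B$ is large. Fix such a $B$, so that $\chi_0(0)\le-0.14$.

Let $\chi_\nu$ be a mollification of $\chi_0$ at radius $\nu\le1$. Average (8), using the Lipschitz bounds on $f$, $\ell$ and $\chi_0$. For a constant $C$ independent of $\nu$, this gives, on $\Omega$,
$$|\chi_\nu-\chi_0|\le C\nu,\qquad \nabla\chi_\nu\cdot f+\ell\le C\nu.$$
Set $\chi=\chi_\nu-C\nu\tau+0.07$. Since $\dot\tau=1$, property (c) holds. Also $\phi_k(0)\le-0.07+C\nu$.

On $\{\tau=T\}\setminus\mathcal T$, we have $\chi_0+\max_kF_k=0$. If $x\notin\mathcal T$ and $|\tau-T|\le\zeta\le1$, replacing $\tau$ by $T$ leaves the point outside $\mathcal T$. Lipschitz continuity therefore gives $\max_k\phi_k(x)\ge0.07-C'(\nu+\zeta)$, with $C'$ independent of $x,\nu,\zeta$. Taking $\nu$ and $\zeta$ small proves (b) and $\phi_k(0)<0$. Finally, $\phi_k(z_k)=\max_j\phi_j(z_k)>0$ by Lemma 2 and (b). ∎

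We use two representations of the form $\phi_k=\pi_k\cdot\psi$, with $\psi:\mathbb R^{n_x}\to\mathbb R^{n_\psi}$:

- **(I)** $\pi_k=(1,k,\alpha_k)$ and $\psi=F+(\chi,0,\dots,0)$, so $n_\psi=1+m+r$.
- **(II)** The $\pi_k$ are the standard unit vectors and $\psi=(\phi_k)_k$, so $n_\psi=2^m$.

In both cases there are a matrix $\Lambda$ and a zero-one vector $\iota$ with $\Lambda^\top\pi_k=H^{-1}b_k$ and $\pi_k\cdot\iota=1$ for all $k$. In case (I), this uses the fact that $b_k$ is affine in $k$. Define
$$\Psi(x)=\big(x,\ 1,\ \tau,\ \mu(x),\ 0_{2m},\ \psi(x)\big),$$
and name the blocks $g=(g_x,g_1,g_\tau,g_\mu,g_0,g_\psi)$. The dimension is $N=7m+5+n_\psi$. The linear functions $Y_k(g)=\pi_k\cdot(g_\psi-\Lambda g_0)$ satisfy $Y_k\circ\Psi=\phi_k$.

**Lemma 4** (One-Sided Error). *There are a linear model $\kappa$, a constant $C$ and, for each $\eta>0$, a polyhedral norm with the following properties. The residual has norm at most one on $\Omega\times\mathcal U\times\mathcal D$. If $\|\varepsilon\|\le1$ and $|g_1-1|\le\eta T$, then $\hat u=\frac12\mathbf 1-\varepsilon_0$ belongs to $\mathcal U$, and*
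$$Y_k\big(\kappa(g,u,d)+\varepsilon\big)\le H^{-1}b_k\cdot(\hat u-u)+C\eta. \tag{9}$$

*Proof.* Let $e'=\nabla\psi\,f-\Lambda(\mu-u)$. By Lemma 3(c), $\pi_k\cdot e'\le0$ on $\Omega$. Choose $\Delta$ that bounds $\|f\|_\infty$, $\|\nabla\mu\,f\|_\infty$, $\|e'\|_\infty$ and every $|\pi_k\cdot e'|$ on $\Omega\times\mathcal U\times\mathcal D$. Take
$$\kappa=\big(0,\ 0,\ g_1,\ 0,\ g_\mu-\tfrac12g_1\mathbf 1,\ \Lambda(g_\mu-u)-\Delta g_1\iota\big)$$
and
$$\|\varepsilon\|=\max\Big\{\frac{\|(\varepsilon_x,\varepsilon_\mu)\|_\infty}{\Delta},\ \frac{\|(\varepsilon_1,\varepsilon_\tau)\|_\infty}{\eta},\ 2\|\varepsilon_0\|_\infty,\ \frac{\|\varepsilon_\psi\|_\infty}{2\Delta},\ \max_k\frac{|\pi_k\cdot\varepsilon_\psi|}{\Delta}\Big\}. \tag{10}$$
The residual is
$$e=\big(f,\ 0,\ 0,\ \nabla\mu\,f,\ \tfrac12\mathbf 1-\mu,\ e'+\Delta\iota\big).$$
Its norm is at most one, because $\mu\in[0,1]^{2m}$ and $\pi_k\cdot(e'+\Delta\iota)\in[0,\Delta]$.

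In $Y_k(\kappa+\varepsilon)$ the terms containing $g_\mu$ cancel, leaving
$$Y_k(\kappa+\varepsilon)=H^{-1}b_k\cdot\big(\tfrac12g_1\mathbf 1-\varepsilon_0-u\big)+\pi_k\cdot\varepsilon_\psi-\Delta g_1.$$
The bounds $\|\varepsilon_0\|_\infty\le\frac12$, $\pi_k\cdot\varepsilon_\psi\le\Delta$ and $|g_1-1|\le\eta T$ give $\hat u\in\mathcal U$ and (9). ∎

In case (II), (10) is a weighted maximum norm with equal weights on $g_x$. Rescaling the other lifted coordinates makes it a multiple of $\|\cdot\|_\infty$. Multiplying a norm by a constant does not change the game (1), so case (II) gives a maximum-norm model.

We can now prove the theorems.

**Proof of Theorem 2.** Trajectories from the origin satisfy $w\ge0$ and $\|x\|_\infty\le2T$. Every state with these two properties reaches $\mathcal T$ in one time unit under $d_w=1$, so it belongs to $\bar{\mathcal S}$. Also $\bar{\mathcal S}\subseteq\Omega$, since $\dot\tau=1$.

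*Part 1.* Apply $u=0$ on $I_1$. Round $c$ coordinatewise to a nearest question $\hat c$, and apply $u=a(\hat c)$ from then on. On $I_3$ we have $q=a(\hat c)$. Every other question is at distance at least $\frac12$ from $c$, so (2) gives $D_1(c,q)=1$. Hence $w(T)\ge1$.

*Part 2.* Let $s$ be the midpoint of $I_4$, and put $x_c=(s,c,0,0)$ for each question $c$. A control signal $u$ writes the answer $q[u]=H^{-1}\int\gamma_2u\in\mathcal U$. We use two families of trajectories, both with $d_w=0$.

- **(P1)** Suppose $q[u]\in W_c$. Under $u$, the disturbance $d_c=c$, $d_q=-2q[u]$ steers the origin to $x_c$ on $[0,s]$.
- **(P2)** Suppose $k$ solves $c$. Under any control, the disturbance $d_c=-c$, $d_q=2v_k$ steers $x_c$ to $z_k$ on $[s,T]$.

These trajectories have $w=0$ and lie in $\bar{\mathcal S}$. Since $z_k\notin\mathcal T$, Lemma 1 provides $\bar u_k$ and $\lambda_k$ such that
$$\lambda_k\cdot\Psi(x_c)<\lambda_k\cdot\Psi(x_{c'})\quad\text{whenever $q[\bar u_k]\in W_c$ and $k$ solves $c'$.} \tag{11}$$
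Taking $c=c'=(k,1)$ shows that $q[\bar u_k]\notin W_{(k,1)}$. Thus $\|q[\bar u_k]-v_k\|_\infty<\frac12$, and so $q[\bar u_k]\in W_{(y,0)}$ whenever $A_{ky}=-1$. By (11), there is a threshold $t_k$ with
$$A_{ky}\big(\lambda_k\cdot\Psi(x_{(y,0)})-t_k\big)>0\quad\text{for all }y.$$
The first coordinate of every $\Psi(x_{(y,0)})$ is $s\ne0$, so $t_k$ can be absorbed into $\lambda_k$. We obtain a matrix of rank at most $N$ with sign pattern $A$. Hence $N\ge r$. The final assertion of part 2 follows from $\hat V\le V_{\mathcal G}$.

*Part 3.* Use either model from Lemma 4. Since $\bar{\mathcal S}\subseteq\Omega$, we have $\delta^*\le1$. Let
$$\mathcal T_{\mathcal G}=\{g:\ Y_k(g)\le0\ \text{for all }k,\quad |g_\tau-T|\le\zeta,\quad \|g\|_\infty\le R_0\},$$
where $R_0$ bounds all solutions of (1) from $\Psi(0)$ for $\eta\le1$. This set is a compact polytope, and Lemma 3(b) gives $\Psi^{-1}(\mathcal T_{\mathcal G})\subseteq\mathcal T$.

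Along every solution, $\dot g_1=\varepsilon_1$ and $\dot g_\tau=g_1+\varepsilon_\tau$. Hence
$$|g_1-1|\le\eta T,\qquad |g_\tau(T)-T|\le\eta(T+T^2).$$
Let the control copy $\hat u$ with a delay $t_0$: put $u=0$ on $[0,t_0)$ and $u(t)=\hat u(t-t_0)$ afterward. Against any non-anticipative strategy, this defines an admissible signal, one interval of length $t_0$ at a time. It satisfies $\int_0^T(\hat u-u)=\int_{T-t_0}^T\hat u$. Integrating (9) and using (5) gives
$$Y_k(g(T))\le\phi_k(0)+t_0+C\eta T.$$
By Lemma 3(a), sufficiently small $t_0$ and $\eta$ give $g(T)\in\mathcal T_{\mathcal G}$ against every strategy. Thus $V_{\mathcal G}(\Psi(0))\le0$. Cases (I) and (II) give the two stated dimensions. ∎

**Proof of Theorem 3.** *Part 1.* Suppose a trajectory from $z_k$ under $u\equiv v_k$ ends in the target. Its reversal is a trajectory of (3) that starts with $\tau=0$ and $\|x\|_\infty\le\frac18$ and ends at $z_k$. Its score rises by at most $\frac18$. Thus $D_2<1$ on $I_5$, so $k$ solves the question $\hat c=\rho(c)$. Likewise $D_1<1$ on $I_3$, so the answer there is within $\frac14$ of $W_{\hat c}$. That answer is also within $\frac18$ of $v_k$, contradicting (2).

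*Part 2.* Delete the columns of $A$ that contain only $+1$. This lowers the sign rank by at most one, since one extra coordinate restores all such columns. Every remaining question has a wrong answer in $\mathcal U$. The corresponding paths (P1) and (P2) are therefore portions of trajectories of (3) from the origin. They consequently lie in the backward feasible tube of the reversed game.

For each $k$, choose a model with $\hat V^-(\Psi(z_k))>0$. Apply Lemma 1 with $x_0=z_k$, $z=0$ and intermediate time $T-s$, using the reversals of (P2) and (P1). After reversing $\bar u$ and negating $\lambda$, we obtain (11). As before, row $k$ is the sign of a linear function of that model's vectors $\Psi(x_{(y,0)})$. Concatenating the lifts represents all rows at once. Their dimensions therefore sum to at least $r-1$.

*Part 3.* Use the lift and norm of Lemma 4 for $\theta=\frac12$, with the model $-\kappa$. Its residual is $-e$, and the tube of the reversed game lies in $\Omega$, so $\delta^*\le1$. Let $\mathcal T_{\mathcal G}$ be the convex hull of $\Psi(\{\|x\|_\infty\le R\})$. By Lemma 3(a), every $Y_k$ is negative on this set when $R$ is small.

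The error ball is symmetric, so the dynamics can be written $\dot g=-(\kappa+\varepsilon)$. Again $|g_1-1|\le\eta T$. Starting from $\Psi(z_k)$ with $u\equiv v_k$, inequalities (5) and (9) give
$$Y_k(g(T))\ge\phi_k(z_k)-C\eta T>0$$
for all $k$ when $\eta$ is small. Every endpoint then lies outside $\mathcal T_{\mathcal G}$, so $\hat V^-(\Psi(z_k))>0$. ∎

**Remark 2.** The proof of Theorem 2(2) tolerates several extensions of the method. The matrices may vary continuously in time, with the transition matrix replacing $e^{K(T-s)}$. The error ball may be replaced by any compact convex set containing the residuals along trajectories from the origin, if the all-positive columns are deleted as above. The lift may omit the state, if one coordinate is added for $t_k$. With all these changes, $N\ge r-2$ still holds.

## V. Demonstration

### A. The Parity Game

Take the Hadamard matrix $A_{ky}=(-1)^{k\cdot y}$. Its rows are orthogonal, so $\|A\|_2=2^{m/2}$. By Theorems 1 and 2, every SA model that certifies the origin has
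$$N\ge2^{m/2}=2^{(n_x-3)/6}.$$
For example, the game with $303$ states needs at least $2^{50}$ lifted coordinates.

The vector field itself takes only $O(m)$ arithmetic operations to evaluate, besides the six gates. Only the question nearest to $c$ can make $D_1$ or $D_2$ smaller than one. The remaining task is to minimize $\|q-v_j\|_\infty$ subject to a given parity of $j\cdot y$. One pass over the bits does this, keeping the best value for each parity. The winning controller in Theorem 2(1) also takes $O(m)$ operations. The exponential cost thus arises in a game whose dynamics and winning controller are both cheap to evaluate.

### B. Generic and Low-Rank Matrices

By Theorem 1, all but a vanishing fraction of the matrices $A$ have $r\ge c_02^m$. For these, the least certifying dimension satisfies
$$c_02^m\le N_{\min}\le2^m+7m+5.$$
Thus $N_{\min}=\Theta(2^{n_x/3})$, whether the norm is freely chosen or fixed to be the maximum norm.

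In contrast, let $A_{ky}=1$ exactly when $k=y$. Reading $k$ and $y$ as integers, the matrix $\frac12-(k-y)^2$ shows that $r\le3$. A tailored norm then gives $N_{\min}\le8m+9$. This game has the same gates, input sets, number of questions and winning controller as the parity game, so none of those features alone causes the exponential cost.

## VI. Conclusion

For the games (3), the least dimension of a certifying SA model with a convex lifted target equals the sign rank of $A$, up to $O(n_x)$. No choice of dictionary, fitting procedure or error norm can therefore give a general subexponential bound on that dimension, even among states that some finite lift certifies.

The examples are worst-case constructions and do not rule out small lifts for particular physical systems. Two questions remain. The lower bounds include the Euclidean norm, but we have not shown that any Euclidean model certifies these games. For *Avoid*, we have bounded only the dimension needed by the Hopf value, and the feedback value may need less.
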